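# CF-GKAT with Procedures: Validating and Recovering Single-Exit Programs in Polynomial Time, for Fixed Tests and Return Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** CF-GKAT validates control-flow transformations one procedure at a time. It therefore cannot validate inlining, outlining or restructured recursion, and modelling the call stack leads to the equivalence problem for deterministic pushdown automata. We add recursive procedures and return codes to CF-GKAT, and study *single-exit* programs, in which the way a procedure ends does not affect what its caller does next. For a fixed number of primitive tests and return codes, we prove two results. First, trace equivalence between a single-exit program and an arbitrary program is decidable in deterministic polynomial time, without any correspondence between their procedures. Second, if a program is equivalent to some single-exit program, then such a program with the fewest action nodes can be computed, in time polynomial in the input size and that number. The method also decides, in polynomial time, equivalence between a simple grammar and a deterministic pushdown automaton with a fixed number of states.

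## 1 Introduction

A validator can treat a procedure call in two ways. It can regard the call as an uninterpreted action and compare procedures that share a name. This is how the CF-GKAT checker of Zhang, Kappé, Narváez and Naus [18] works. It is fast, but one inlined call defeats it. Alternatively, the validator can model the call stack exactly. It must then compare deterministic pushdown automata (DPDAs). That problem is decidable [13], but the best general bound we know of is non-elementary [15].

Consider the following recursive procedure, with primitive test `t` and primitive actions `p` and `q`.

```
proc main { p; if t then { call main; q } }                       (1)
```

It has the same traces as the next program, in which `x` receives the return code of `g`.

```
proc main { call g; if x = 1 then q }                             (2)
proc g    { p; if ¬t then return 0;
            p; if ¬t then return 1;
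            call g; q; q;
            if x = 1 then return 1 else return 0 }
```

This pair shows two difficulties. First, the procedures do not correspond. The stacks grow at different rates, and an action performed in the deepest frames of (1) is postponed to the outermost frame of (2). Second, a call to `g` has several continuations, and correctness depends on a relation between them: the continuation for code 1 performs one more `q` than the one for code 0. A validator has to discover this relation. The known polynomial algorithms for simple grammars [2, 3, 6] do not apply, because they need a single continuation on *both* sides.

Validation, however, is asymmetric. Status codes are often introduced by the transformation, while the source has ordinary calls, after which control resumes in one way. We call such programs *single-exit* (Definition 2.1). For a fixed set of primitive tests and a fixed number of return codes, we prove the following.

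- **Validation** (Theorem 3.11). Trace equivalence between a single-exit program and any program is decidable in deterministic polynomial time. Both may use recursion, `goto`, `break` and arbitrarily many indicator values.
- **Recovery** (Theorem 4.4). Suppose a program of size $n$ is equivalent to an *unknown* single-exit program with $s$ action nodes. In time polynomial in $n$ and $s$, we can compute an equivalent single-exit program with the least possible number of action nodes. Given only (2), this yields a program with one `p` and one `q`.

Our algorithm is a partition refinement on the infinite set of configurations. It names a configuration by the colours met along its shortest accepting run. These names are exponentially long, and infinitely many occur. The central result, Theorem 3.8, is that only polynomially many *relations* can hold between the names of the continuations of a call. We prove this by a dimension argument over a division ring.

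*Outline.* Section 2 introduces the language and the factorization of its trace sets. Section 3 gives the decision procedure, and Section 4 the recovery algorithm. Section 5 discusses related work, and Section 6 concludes.

## 2 Overview

### 2.1 Syntax

Fix a finite set $T$ of primitive tests, and let $\mathrm{At}=2^T$ be the set of atoms. Let $\Sigma$ be a finite set of actions and $I\ni 0$ a finite set of indicator values. Tests $b$ are Boolean combinations of $t\in T$ and $x=i$. Expressions are those of CF-GKAT, with calls and return codes:

```
e ::= assert b | p | x := i | e; e | if b then e else e | while b do e
    | break | goto ℓ | label ℓ | call f | return i
```

A *program* is a finite list of procedures, one of which is `main`. Labels are local to a procedure, and $x$ is global. The command `return i` sets $x$ to $i$ and leaves the current procedure. Every body ends with an implicit `return 0`. We write $R$ for the set of *return codes*, the constants that occur in `return` commands.

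### 2.2 Trace Semantics

We use the control-flow graph, with the indicator folded in. A *node* is a pair of a program location and a value of $x$. We keep the nodes that are reachable in the graph from an entry of `main`. There are polynomially many.

A *configuration* $(v,\alpha,\sigma)$ consists of a node, an atom and a stack of call nodes. It steps according to the kind of $v$.

- An *action node* with action $p$ and successor $v'$ emits the *letter* $(p,\beta)$, for any atom $\beta$, and moves to $(v',\beta,\sigma)$. All other steps are silent.
- A *branch node* moves to a node determined by $\alpha$, or fails. This covers guards, assertions, assignments, labels and jumps.
- A *call node* $c$ pushes $c$ and moves to the callee's entry. It has a continuation node $c_i$ for each $i\in R$.
- A *return node* with code $i$ pops a call node $c$ and moves to $c_i$. It accepts if the stack is empty.

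The *language* of a configuration is the set of words emitted by its accepting runs. A program has one *initial language* for each initial indicator value and atom. Two programs are *trace equivalent* if corresponding initial languages are equal. Prefixing the initial atom turns our words into guarded words, so without calls this is the equivalence of [18].

### 2.3 Single-Exit Programs

The *outcome* of $(v,\alpha)$ describes the silent run from $(v,\alpha,\varepsilon)$. It is $(v',\sigma)$ if the run reaches the action node $v'$ with stack $\sigma$. It is $i$ if the run accepts with code $i$. Otherwise it is *failure*, which includes silent divergence.

**Definition 2.1.** A program is *single-exit* if $R=\{0\}$ and, for every call node $c$, the outcome of $(c_0,\alpha)$ does not depend on $\alpha$.

**Example 2.2.** Program (1) is single-exit and Program (2) is not. A single-exit program may pass arguments in $x$. It may also preserve $x$ across a call, by a case distinction with branches `call f; x := i`.

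*Remark.* The experiments in [18] replace each condition by a call to an opaque function. If these calls count as observable, each can be modelled as an action followed by one shared test $t$. Then $|T|=1$, however many conditions there are. Every test directly follows an action, so such a program is single-exit whenever $R=\{0\}$.

### 2.4 Codes and Primes

A *code* is a nonempty prefix-free language. The language of a configuration is empty or a code, since a word determines its run and acceptance ends the run. Codes form a monoid under concatenation, with unit $1=\{\varepsilon\}$.

The *norm* $\|X\|$ is the length of a shortest word of $X$. We write $\mathrm{first}(X)$ for the set of first letters of its words, and $X/z=\{w: zw\in X\}$. We repeatedly use that
$$(XY)/z=(X/z)\,Y\quad\text{whenever $z$ is a prefix of a word of $X$.}$$

We identify a language with its characteristic series in the ring of noncommutative formal power series over $\mathbb Q$. Products of codes are unambiguous, so this identification respects them. The ring embeds in a division ring $\mathbb D$, by the Malcev–Neumann construction [11]. (Order the free group on the letters first by exponent sum, so that the words are well-ordered.) In particular, products of codes can be cancelled.

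A code $P\ne1$ is *prime* if it is not a product of two codes different from $1$. The next fact is classical (see [2]).

**Lemma 2.3.** *Every code is a product of primes in exactly one way.*

*Proof.* The norm is additive and vanishes only on $1$, so factorizations exist. Suppose $XY=X'Y'$ with $\|X\|\le\|X'\|$. A shortest word $z$ of $X$ extends to a shortest word of $X'Y'$, so it is a prefix of a word of $X'$. Hence $Y=(X'/z)Y'$, and cancellation gives $X'=X(X'/z)$. If $X$ and $X'$ are prime, then $X=X'$ and $Y=Y'$. Uniqueness follows by induction. ∎

**Definition 2.4.** For a finite family of prefix-free languages, let $\mathcal Q$ be the set of their nonempty quotients $L/z$. Let $\Pi$ be the set of first prime factors of members of $\mathcal Q\setminus\{1\}$. Let $\mu$ be the largest number of primes in $\Pi$ that have the same set of first letters.

Every prime factor of a member of $\mathcal Q$ lies in $\Pi$, because it is the first factor of a further quotient.

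**Lemma 2.5.** *For the initial languages of a single-exit program, $|\Pi|$ is at most the number of action nodes.*

*Proof.* Let $V_\sigma$ be the language of a configuration at a return node with stack $\sigma$. By Definition 2.1 and induction on $\sigma$, it does not depend on the atom. Let $K_v$ be the language at the action node $v$ with the empty stack. The language at $v$ with stack $\sigma$ is then $K_vV_\sigma$. Every member of $\mathcal Q\setminus\{1\}$ has this form, and its first prime is that of $K_v$. ∎

**Example 2.6.** Put $a=(p,\{t\})$ and $b=(p,\emptyset)$. Programs (1) and (2) have two primes, $Q=\{(q,\beta):\beta\in\mathrm{At}\}$ and $F=\bigcup_m a^mbQ^m$. The two continuations of a call to `g` have languages $(Q^{2m},Q^{2m+1})$. After removing a common right factor, all these pairs become $(1,Q)$.

## 3 Decision Procedure

We first lower programs to first-order grammars. We then define a refinement process on codes, bound the information it needs, and show how to run it on a grammar.

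### 3.1 Lowering Programs to Grammars

**Definition 3.1.** A *grammar* has finitely many nonterminals, each with an arity. For each nonterminal $A$ and letter $a$, it has at most one rule
$$A(y_1,\dots,y_m)\xrightarrow{a}u,$$
where $u$ is a finite term over nonterminals, the variables $y_i$ and a constant $\bot$. Terms are stored as acyclic graphs. Rules apply at the root only, and $t\cdot z$ is the term reached from $t$ by the word $z$. Ground terms may also contain a constant $\checkmark$, and $L(t)=\{z:t\cdot z=\checkmark\}$. A grammar comes with finitely many ground *start terms*.

**Lemma 3.2.** *A program can be converted in polynomial time to a grammar of arity $|R|\cdot|\mathrm{At}|$ whose start terms have its initial languages.*

*Proof.* Compute outcomes by memoized evaluation, reporting failure when a node is re-entered during its own evaluation. The stack of an outcome contains no call node twice, since the silent run would otherwise repeat forever.

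Take variables $y_{i,\beta}$ for $i\in R$ and $\beta\in\mathrm{At}$. Define $\tau(v,\alpha)$ to be $A_{v,\alpha}(\bar y)$, $y_{i,\alpha}$ or $\bot$, according to whether the outcome is a pair, a code $i$ or failure. A call node $c$ acts as the substitution $y_{i,\beta}\mapsto\tau(c_i,\beta)$. A stack $\sigma$ acts as the composite $\theta_\sigma$, with the top applied first.

Suppose $(v,\alpha)$ has outcome $(v',\sigma)$, where $v'$ has action $p$ and successor $v''$. Add the rules
$$A_{v,\alpha}(\bar y)\xrightarrow{(p,\beta)}\tau(v'',\beta)\,\theta_\sigma .$$
Represent a configuration $(v,\alpha,\sigma)$ by $\tau(v,\alpha)\theta_\sigma$, with every variable replaced by $\checkmark$. A case distinction on the outcome shows that a configuration and its term accept together, and otherwise move on the same letters to a configuration and its term. ∎

A grammar is *trim* if $\bot$ does not occur, all arities are positive, and each $A(\bar y)$ can reach each of its variables.

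**Lemma 3.3.** *A grammar of size $n$ and arity at most $k$ can be made trim in time $2^kn^{O(1)}$. Start terms with empty language are detected and removed, and the other languages are preserved.*

*Proof.* Compute the set $E(A)$ of argument positions that $A$ can reach, as a least fixed point. Declare some variables *live*, and declare $\checkmark$ live and $\bot$ not. A term $B(\bar u)$ is live if $S'=\{l\in E(B):u_l\text{ is live}\}$ is nonempty. Translate it to $B^{S'}$ applied to the translations of those $u_l$.

For each nonempty $S\subseteq E(A)$, give $A^S$ the translations of those rules of $A$ whose right-hand sides are live when exactly the variables in $S$ are. A ground term is live exactly when its language is nonempty, and translation commutes with steps between live terms. A path to a variable in $S$ passes only through live terms, so the result is trim. ∎

From now on the grammar is trim, and $\mathcal Q$, $\Pi$ and $\mu$ refer to its start terms. Thus $\mathcal Q$ is the set of languages of reachable terms, and every subterm of a reachable term is reachable.

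### 3.2 Spines and Colours

Order the letters, and let $\omega(X)$ be the lexicographically least shortest word of the code $X$. For a tuple of words, let $\mathrm{red}$ remove their longest common suffix.

**Definition 3.4.** For each round $j\ge0$, we define the *colour* $\kappa_j(X)$ of a code $X\neq1$, and the *spine* $\mathrm{sp}_j(X)$ of any code. The colouring $\kappa_0$ is constant. If $\omega(X)=a_1\cdots a_m$, then
$$\mathrm{sp}_j(X)=\kappa_j(X)\;\kappa_j(X/a_1)\cdots\kappa_j(X/a_1\cdots a_{m-1}),$$
which is empty for $X=1$. Finally,
$$\kappa_{j+1}(X)=\Big(\kappa_j(X),\ \mathrm{red}\big(\mathrm{sp}_j(X),\,(\mathrm{sp}_j(X/a))_{a\in\mathrm{first}(X)}\big)\Big).$$

The indexing of this tuple records $\mathrm{first}(X)$. The lengths of its entries determine the first letter of $\omega(X)$. Every suffix of $\mathrm{sp}_j(X)$ is the spine of a quotient of $X$. Colours and spines of terms are those of their languages.

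**Lemma 3.5.** *For all codes, $\mathrm{sp}_j(XY)=\mathrm{sp}_j(X)\,\mathrm{sp}_j(Y)$. If $X\ne1$, then $\kappa_j(XY)=\kappa_j(X)$. In particular, $\kappa_j$ takes at most $|\Pi|$ values on $\mathcal Q\setminus\{1\}$.*

*Proof.* The claim about colours is trivial for $j=0$. Since $\omega(XY)=\omega(X)\omega(Y)$, it implies the claim about spines in the same round. The tuple defining $\kappa_{j+1}(XY)$ is then that of $X$ with $\mathrm{sp}_j(Y)$ appended to every entry, and $\mathrm{red}$ removes this suffix. ∎

Round $j$ is *stable* if $\kappa_j$ and $\kappa_{j+1}$ take the same finite number of values on $\mathcal Q\setminus\{1\}$. Each colouring refines the previous one. So if $\Pi$ is finite, some round $j\le|\Pi|$ is stable.

**Lemma 3.6.** *If round $j$ is stable, then $\mathrm{sp}_j$ is injective on $\mathcal Q$.*

*Proof.* Let $X,Y\in\mathcal Q$ have the same spine. If it is empty, both are $1$. Otherwise they agree on $\kappa_j$, and by stability on $\kappa_{j+1}$. They therefore have the same first letters and the same reduced tuple. The suffixes removed by $\mathrm{red}$ also agree, because the first entries were equal. Hence $X/a$ and $Y/a$ have the same spine for every first letter $a$. Induction on word length gives $X=Y$. ∎

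### 3.3 Profiles

There are infinitely many reachable terms, so we summarize them.

**Definition 3.7.** The *$j$-profile* of a reachable term $A(t_1,\dots,t_m)$ is
$$\big(A,\ \mathrm{red}(\mathrm{sp}_j(t_1),\dots,\mathrm{sp}_j(t_m))\big).$$

For an arbitrary grammar there can be infinitely many profiles. When there are few primes, there are few profiles.

**Theorem 3.8 (Few profiles).** *Let $\Pi$ be finite, and let $A$ have arity $m$. There is a set of at most $\mu^m$ tuples of codes $(Z_1,\dots,Z_m)$ with the following property. For every reachable $A(t_1,\dots,t_m)$, one of these tuples and some code $V$ satisfy $L(t_i)=Z_iV$ for all $i$. Consequently, $A$ has at most $\mu^m$ profiles in every round.*

*Proof.* A *solution* is a column vector $w=(L(t_1),\dots,L(t_m))\in\mathbb D^m$ such that $A(\bar t)$ is reachable. A *context* is a term reachable from $u_0=A(y_1,\dots,y_m)$.

For a context $u$, let $\rho(u)$ be the row whose $i$-th entry is $\{z:u\cdot z=y_i\}$. By determinism, $\rho(u)w$ is the language of $u[\bar t]$. It belongs to $\mathcal Q$, and is therefore nonzero. If $u$ is not a variable, the first letters of $\rho(u)w$ depend only on $u$, because the grammar is trim.

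We regard $\mathbb D^m$ as a right vector space.

*Step 1: the solutions lie on at most $\mu^{m-1}$ lines.* We show by induction on $d$ that the solutions in a subspace $U$ of dimension $d\ge1$ lie on at most $\mu^{d-1}$ one-dimensional subspaces. Assume that $d\ge2$ and that $U$ contains a solution. Each $\rho(u)$ is then a nonzero linear functional on $U$.

Call two functionals proportional if one is a nonzero left multiple of the other. Suppose that $\rho(u)$ and $\rho(u\cdot a)$ were proportional on $U$ for every step between contexts. Every $y_i$ is a context, so all coordinate functionals would be proportional to $\rho(u_0)$. Then $\rho(u_0)$ would be injective on $U$, contradicting $d\ge2$.

So fix a step from $u$ to $u\cdot a$ whose functionals are not proportional on $U$. For a solution $w\in U$, write $\rho(u)w=PY$ with $P\in\Pi$. Then $\rho(u\cdot a)w=(P/a)Y$, and hence
$$\rho(u)\,w=P\,(P/a)^{-1}\rho(u\cdot a)\,w .$$
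For each $P$, this equation defines a proper subspace of $U$. Since $\mathrm{first}(P)$ is determined by $u$, at most $\mu$ primes occur. The induction hypothesis applies to each of these subspaces.

*Step 2: each line contributes at most $\mu$ tuples.* Fix words $z_i$ with $u_0\cdot z_i=y_i$. For a solution $w$, factor $\rho(u_0)w=P_1\cdots P_n$. Then $w_i=(P_1\cdots P_n)/z_i$.

Let $l\ge0$ be maximal such that some prefix $z$ of some $z_i$ belongs to $H=P_1\cdots P_l$. Then
$$\rho(u_0)\,w=H\,\rho(u_0\cdot z)\,w .$$
This equation is linear in $w$, so it holds for every solution $w'$ on the same line. By Lemma 2.3, the factorization of $\rho(u_0)w'$ also begins with $P_1\cdots P_l$. Its maximal index is therefore at least $l$, and by symmetry it equals $l$. Thus $H$ depends only on the line.

There are two cases, and which one holds depends only on $H$.

- Every $z_i$ is a prefix of a word of $H$. Then $w_i=(H/z_i)\,P_{l+1}\cdots P_n$, and one tuple suffices.
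- Some $z_i$ properly extends a word $z'\in H$. Then $P_{l+1}$ exists, and its first letters are determined by the non-variable context $u_0\cdot z'$. This leaves at most $\mu$ possibilities for it. By maximality of $l$, every $z_i$ is a prefix of a word of $HP_{l+1}$. So $w_i=((HP_{l+1})/z_i)\,P_{l+2}\cdots P_n$.

This proves the first claim. By Lemma 3.5, the factor $V$ contributes a common suffix to the spines, so $(Z_1,\dots,Z_m)$ determines the profile. ∎

The division ring serves only for counting. The algorithm never computes in it.

### 3.4 Computing a Round

We store long words as *straight-line programs* (SLPs), which are acyclic systems of concatenations. Two standard facts are needed.

1. A word defined by an acyclic system of concatenations and cuts, at positions given in binary, can be converted to an SLP in polynomial time (Hagenah; see [10]).
2. Equality of words given by SLPs is decidable in polynomial time [12].

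By binary search, $\mathrm{red}$ is therefore computable in polynomial time.

The *table of round $j$* lists all $j$-profiles. For the profile of $A(\bar t)$, it records:

- the colour $\kappa_{j+1}(A(\bar t))$;
- the $j$-profile of $u[\bar t]$, for every non-variable subterm $u$ of a right-hand side of $A$;
- the $(j-1)$-profile of $A(\bar t)$, if $j>0$.

It also records the profiles of the subterms of the start terms. Colours and profiles are referred to by number.

**Lemma 3.9.** *These entries depend only on the $j$-profile. Given the previous table (if $j>0$) and a number $N$, we can compute the table of round $j$ and the spines of the start terms, or detect that there are more than $N$ profiles. The time is polynomial in $N$, the size of the grammar and the number of previous profiles.*

*Proof.* We use induction on $j$. A $j$-profile determines the $(j-1)$-profile: project the colours and reduce again.

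Let $\pi=(A,w_1,\dots,w_m)$ be the profile of $A(\bar t)$, so that $\mathrm{sp}_j(t_i)=w_iv$ for some word $v$. Let $u$ be $A(\bar y)$ or a subterm of a right-hand side of $A$. We construct a word $[u]$, depending only on $\pi$, such that
$$\mathrm{sp}_j(u[\bar t])=[u]\,v. \tag{3}$$
For variables, put $[y_i]=w_i$.

*Round $0$.* Spines are unary, so only lengths matter. Let $d(B,l)$ be the length of a shortest word leading from $B(\bar y)$ to $y_l$. These are shortest-word lengths in a context-free grammar of polynomial size, and can be computed in binary in polynomial time [8]. Put
$$|[B(\bar u)]|=\min_l\big(d(B,l)+|[u_l]|\big).$$

*Round $j>0$.* Take a reachable term $B(\bar s)$ with $(j-1)$-profile $\pi'$. Follow its least shortest word until $B(\bar y)$ has been rewritten to a variable. Let $\mathrm{ex}$ be the index of that variable, and let $\mathrm{hd}$ be the word of $\kappa_j$-colours met before it. Then
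$$\mathrm{sp}_j(B(\bar s))=\mathrm{hd}\cdot\mathrm{sp}_j(s_{\mathrm{ex}}).$$

We show that $\mathrm{hd}$ and $\mathrm{ex}$ depend only on $\pi'$, by induction on $|\mathrm{hd}|$. The previous table gives the colour $c=\kappa_j(B(\bar s))$, which determines the first letter followed. Let $u_1$ be the right-hand side for that letter. While $u_l$ is not a variable, read its profile $\pi_l$ from the previous table, and let $u_{l+1}$ be its argument number $\mathrm{ex}(\pi_l)$. This walk ends at $y_{\mathrm{ex}(\pi')}$, and
$$\mathrm{hd}(\pi')=c\ \mathrm{hd}(\pi_1)\,\mathrm{hd}(\pi_2)\cdots .$$
Each $\mathrm{hd}(\pi_l)$ is shorter than $\mathrm{hd}(\pi')$, which completes the induction. These equations form an SLP of polynomial size, found by memoized recursion.

Now put $[B(\bar u)]=\mathrm{hd}(\pi')\,[u_{\mathrm{ex}(\pi')}]$, where $\pi'$ is the $(j-1)$-profile of this subterm's instance according to the previous table. This establishes (3).

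*Filling the table.* The operation $\mathrm{red}$ removes $v$. So (3) expresses the colour and the profiles in the entry for $\pi$ in terms of $\pi$ alone. Start terms are evaluated in the same way, with $[\checkmark]=\varepsilon$.

Every subterm of $t\cdot a$ is a subterm of $t$ or an instance of a subterm of the rule applied, and all such subterms are reachable. A breadth-first search from the subterms of the start terms therefore finds exactly the $j$-profiles. We stop it if it finds $N+1$ of them.

It remains to bound the representations. One search step adds a number with polynomially many bits in round $0$. In later rounds, it prepends polynomially many words $\mathrm{hd}(\pi')$ and cuts off a suffix. So each stored word is a prefix of a concatenation of polynomially many such words, and has an SLP of polynomial size. The next round uses only the numbered entries and the first letter associated with each colour, so sizes do not compound. ∎

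### 3.5 Algorithm, Completeness, and Complexity

The algorithm has three steps.

1. Lower the programs to one grammar, and trim it.
2. Compute the tables of rounds $0,1,2,\dots$ until a round is stable.
3. Compare the spines of corresponding start terms in that round.

**Theorem 3.10.** *Consider a grammar of size $n$ and arity at most $k$. If the algorithm halts, it correctly decides which start terms have equal languages. If $\Pi$ is finite, it halts in time polynomial in $n$, $|\Pi|$, $2^k$ and $\mu^k$.*

*Proof.* Correctness follows from Lemmas 3.3, 3.6 and 3.9. If $\Pi$ is finite, there are at most $|\Pi|+1$ rounds by Lemma 3.5. Each has at most $2^kn\mu^k$ profiles by Theorem 3.8, and Lemma 3.9 bounds its cost. ∎

**Theorem 3.11 (Validation).** *Fix $T$ and $r$, and put $k=r\cdot2^{|T|}$. Let $e$ be a single-exit program and $f$ a program with at most $r$ return codes, of total size $n$. Their trace equivalence is decidable in deterministic time $n^{O(k)}$.*

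*Proof.* Let $s$ be the number of action nodes of $e$. Run the algorithm on $e$ and $f$ together. Answer "inequivalent" as soon as a round has more than $s$ colours, or a nonterminal has more than $s^k$ profiles. By Lemma 3.9, this takes time $n^{O(k)}$.

If $e$ and $f$ are equivalent, their joint set $\Pi$ is that of $e$, so $\mu\le|\Pi|\le s$ by Lemma 2.5. By Lemma 3.5 and Theorem 3.8, neither limit is then exceeded. An early answer is therefore correct. Any other answer is correct by Theorem 3.10. ∎

A *simple grammar* [9] is a grammar of arity one.

**Corollary 3.12.** *For each fixed $k$, it is decidable in polynomial time whether a simple grammar and a $k$-state DPDA have the same language. The DPDA accepts by empty stack and may have $\varepsilon$-moves.*

*Proof.* Lower the DPDA as in Lemma 3.2, with one variable per state and one nonterminal per pair of a state and a stack symbol (cf. [7]). An $\varepsilon$-run diverges if such a pair recurs without the stack having dropped below its earlier position. So outcomes have stacks of polynomial length.

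In a simple grammar, $L(A(t))=L(A(\checkmark))\,L(t)$. Hence $|\Pi|$ is at most its number of nonterminals, and the proof of Theorem 3.11 applies. ∎

## 4 Procedure Recovery

The proof of Theorem 3.11 uses the single-exit program only to decide when to give up. We now run the algorithm on one arbitrary program, and read a single-exit program off the stable round.

### 4.1 From Colours to Primes

Fix a stable round and drop its index. For each colour $c$ occurring on $\mathcal Q\setminus\{1\}$, we have SLPs for words $\ell_c$ and $r_{c,a}$ with the following property. For every $X\in\mathcal Q$ of colour $c$, there is a word $v$ such that
$$\mathrm{sp}(X)=\ell_cv,\qquad \mathrm{sp}(X/a)=r_{c,a}v\quad\text{for all }a\in\mathrm{first}(X). \tag{4}$$
If $a$ is the first letter of $\omega(X)$, then $\ell_c=c\,r_{c,a}$.

We need to find where the first prime ends within a spine. Consider the following constraints on integers $\lambda(c)$. The second applies whenever $z$ is a suffix of some $r_{c,a}$ that begins with the colour $d$.
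$$\lambda(c)\ge|\ell_c|,\qquad \lambda(c)-|\ell_c|\ \ge\ \lambda(d)-|z|. \tag{5}$$

**Lemma 4.1.** *System (5) has a least solution $\lambda$, computable in polynomial time. Moreover, $\lambda(c)\le\|P\|$ for every $P\in\Pi$ of colour $c$.*

*Proof.* Let $\lambda_0(c)$ be the least norm of a prime in $\Pi$ of colour $c$, attained by $P$. By Lemma 3.5, equation (4) also holds for $P$, with $|v|=\lambda_0(c)-|\ell_c|$. For $z$ as in (5), the word $zv$ is the spine of a quotient of $P$. The first prime of that quotient lies in $\Pi$, has colour $d$, and has norm at most $|z|+|v|$. Thus $\lambda_0$ solves (5).

For each pair $(c,d)$, only the shortest $z$ matters, and its length can be read from the SLPs. What remains is a feasible system of difference constraints with lower bounds. A longest-path computation gives its least solution. ∎

Call a word of colours *closed* if each of its suffixes that begins with a colour $d$ has length at least $\lambda(d)$.

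**Lemma 4.2.** *For each colour $c$, all members of $\mathcal Q$ of colour $c$ have the same first prime $P_c$. Its spine is a closed word $b_c=\ell_cg_c$ of length $\lambda(c)$, and an SLP for it is computable in polynomial time.*

*Proof.* From every colour, a chain of tight constraints leads to a colour $d$ with $\lambda(d)=|\ell_d|$. Otherwise, we could decrease $\lambda$ by one on all colours that have no such chain.

By induction on the length of a shortest chain, we construct a closed word $b_c=\ell_cg_c$ of length $\lambda(c)$ that begins the spine of every $X\in\mathcal Q$ of colour $c$.

If $\lambda(c)=|\ell_c|$, take $g_c$ empty. Otherwise, let the chain start with the constraint for $d$ and $z$, and let $g_c$ be $b_d$ without its first $|z|$ letters. Tightness gives $|b_c|=\lambda(c)$. In (4), the word $zv$ is the spine of a member of $\mathcal Q$ of colour $d$. It begins with $b_d$, so $v$ begins with $g_c$.

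To see that $b_c$ is closed, consider its suffixes. The whole word has length $\lambda(c)$. Suffixes that start later in $\ell_c=c\,r_{c,a}$ are long enough by (5). The remaining ones are suffixes of the closed word $b_d$. The construction uses one cut and one concatenation per colour, so it takes polynomial time.

Now let $X\in\mathcal Q$ have spine $hv$, with $h$ closed and nonempty. If $h$ begins with $d$, then $h=\ell_dh'$ with $|h'|\ge\lambda(d)-|\ell_d|$. By (4), $\mathrm{sp}(X/a)=r_{d,a}h'v$, and $r_{d,a}h'$ is closed by (5).

Reading letters therefore rewrites $h$, by rules that do not depend on $v$, until it becomes empty. The spine is then $v$, and by Lemma 3.6 the remaining language is always the same code $Y$. Hence $X=K(h)\,Y$, where $K(h)$ is the code of words that rewrite $h$ to the empty word.

Take $h=b_c$. Then $K(b_c)$ is a left factor of every $X\in\mathcal Q$ of colour $c$, and its norm is $\lambda(c)\geq 1$. By Lemma 4.1, this is at most the norm of the first prime of $X$. By Lemma 2.3, $K(b_c)$ is that prime. ∎

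Together with Lemma 3.5, this shows that the stable colours correspond bijectively to $\Pi$.

**Lemma 4.3.** *SLPs for the prime factorizations of all $P_c/a$ with $a\in\mathrm{first}(P_c)$, and of the languages of the start terms, are computable in polynomial time.*

*Proof.* We have SLPs for their spines, since $\mathrm{sp}(P_c/a)=r_{c,a}g_c$. A product $P_{d_1}\cdots P_{d_m}$ has spine $b_{d_1}\cdots b_{d_m}$, from which we must extract $d_1\cdots d_m$.

Say that an occurrence of $d$ *opens* the interval of $\lambda(d)$ positions that starts with it. This interval holds the closed word $b_d$, so any two such intervals are nested or disjoint. For a factor $w$ of the spine, let $D(w)$ consist of the letters not covered by an interval opened earlier in $w$. We want $D$ of the whole spine.

Give each letter $d$ the weight $\lambda(d)$. The last interval of $D(w)$ extends past the end of $w$ by $o(w)=\mathrm{weight}(D(w))-|w|$ positions. In a factor $ww'$, every interval opened in the first $o(w)$ positions after $w$ also ends within them. So $D(ww')$ is $D(w)$ followed by what remains of $D(w')$ after deleting its longest prefix of weight at most $o(w)$.

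Thus each concatenation in the SLP needs one cut and one concatenation. The cut position is found by descending through an SLP for $D(w')$, using weights. ∎

### 4.2 The Recovered Program

**Theorem 4.4 (Recovery).** *Fix $T$ and $r$, and let $f$ be a program of size $n$ with at most $r$ return codes. There is an algorithm that halts on $f$ exactly when $f$ is trace equivalent to a single-exit program. It then outputs such a program with the least possible number $s$ of action nodes, in time polynomial in $n$ and $s$.*

*Proof.* Run the refinement on $f$. If an equivalent single-exit program with $s$ action nodes exists, then $\mu\le|\Pi|\le s$ by Lemma 2.5. Theorem 3.10 then gives the time bound.

Conversely, suppose the refinement halts, and apply Lemmas 4.2 and 4.3. Create one procedure for each prime and one for each SLP nonterminal.

- The procedure for an SLP nonterminal calls its factors in order.
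- All first letters of $P_c$ carry the same action $p$, because programs are deterministic. The procedure for $P_c$ performs $p$ and branches on the new atom $\beta$. It calls the factorization of $P_c/(p,\beta)$, or fails if this quotient is empty.
- The procedure `main` branches on the initial indicator value and atom. It sets $x$ to $0$ and calls the factorization of the initial language, or fails if that language is empty.

By induction on word length, each procedure has the intended language. Between a return and the next action there are only calls, jumps and returns, so the program is single-exit. It has $|\Pi|$ action nodes, which is the minimum by Lemma 2.5. ∎

The prime procedures, and the sequences of primes they call, depend only on the traces of $f$. Only the grouping of calls into auxiliary procedures can vary.

**Corollary 4.5.** *Fix $T$ and $r$. Let two programs have total size $n$ and at most $r$ return codes each. Suppose at least one is equivalent to a single-exit program with $s$ action nodes. Their equivalence can then be decided in time polynomial in $n$ and $s$, without knowing that program or $s$.*

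*Proof.* Run Theorem 4.4 on both in alternation. When one run halts, compare its output with the other program by Theorem 3.11. ∎

## 5 Related Work

### 5.1 Control-Flow Validation

CF-GKAT [18] extends GKAT [14] with non-local jumps and indicator variables. Later work gives symbolic decision procedures [19] and a complete calculus [17]. These systems are finite-state and have no call stack. Regression verification [4] handles recursion and data, but relies on a correspondence between procedures and is incomplete. Our procedure ignores data, needs no correspondence, and is complete for the class it covers.

### 5.2 Simple Grammars and Pushdown Automata

The closest results concern two simple grammars. Korenjak and Hopcroft [9] proved their equivalence decidable, and Hirshfeld, Jerrum and Moller [6] gave a polynomial algorithm, later improved in [2, 3]. Bastien, Czyzowicz, Fraczak and Rytter [2] introduced the prime normal form and computed it from a simple grammar. The form recovered in Section 4 is theirs. What is new is that we obtain it from a grammar of any fixed arity.

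Decidability in Corollary 3.12 was already known. It follows from the one-sided theorem of Taniguchi and Kasami [16], and from Sénizergues's general theorem [13]. We know of no earlier polynomial bound for this problem. Without recursion, our programs are deterministic hierarchical state machines, for which a polynomial-space bound is given in [1].

### 5.3 Techniques

First-order grammars as a presentation of DPDAs follow Jančar [7]. The refinement is modelled on Moore's minimization algorithm and on the refinement of decompositions in [3, 6]. It relies on Plandowski's equality test [12]. Dimension arguments for deterministic series are central to [13], and Harju and Karhumäki [5] used division rings to decide equivalence of multitape automata. Theorem 3.8 puts these ideas to a different use: counting the relations between the continuations of a call.

## 6 Conclusion and Future Work

For fixed tests and a fixed number of return codes, any trace-preserving transformation of a single-exit program can be validated in polynomial time, however it moves procedure boundaries. A single-exit form with the fewest action nodes can also be recovered from the transformed code alone.

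The restrictions matter. The exponent grows with the number of return codes and atoms, and we do not know whether it must. We obtain no bound when neither program has a single-exit equivalent, which can happen when the source aborts from inside a procedure. The algorithms have not been implemented, and we do not claim the nearly-linear time of CF-GKAT. Removing the dependence on $k$ from Corollary 3.12 is a natural next step.

## References

1. R. Alur, S. Kannan, M. Yannakakis. Communicating hierarchical state machines. ICALP 1999.
2. C. Bastien, J. Czyzowicz, W. Fraczak, W. Rytter. Prime normal form and equivalence of simple grammars. *Theor. Comput. Sci.* 363, 2006.
3. W. Czerwiński, S. Lasota. Fast equivalence-checking for normed context-free processes. FSTTCS 2010.
4. B. Godlin, O. Strichman. Regression verification. DAC 2009.
5. T. Harju, J. Karhumäki. The equivalence problem of multitape finite automata. *Theor. Comput. Sci.* 78, 1991.
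6. Y. Hirshfeld, M. Jerrum, F. Moller. A polynomial algorithm for deciding bisimilarity of normed context-free processes. *Theor. Comput. Sci.* 158, 1996.
7. P. Jančar. Decidability of DPDA language equivalence via first-order grammars. LICS 2012.
8. D. E. Knuth. A generalization of Dijkstra's algorithm. *Inf. Process. Lett.* 6, 1977.
9. A. J. Korenjak, J. E. Hopcroft. Simple deterministic languages. SWAT 1966.
10. M. Lohrey. Algorithmics on SLP-compressed strings: a survey. *Groups Complex. Cryptol.* 4, 2012.
11. B. H. Neumann. On ordered division rings. *Trans. Amer. Math. Soc.* 66, 1949.
12. W. Plandowski. Testing equivalence of morphisms on context-free languages. ESA 1994.
13. G. Sénizergues. L(A)=L(B)? Decidability results from complete formal systems. *Theor. Comput. Sci.* 251, 2001.
14. S. Smolka, N. Foster, J. Hsu, T. Kappé, D. Kozen, A. Silva. Guarded Kleene algebra with tests: verification of uninterpreted programs in nearly linear time. POPL 2020.
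15. C. Stirling. Deciding DPDA equivalence is primitive recursive. ICALP 2002.
16. K. Taniguchi, T. Kasami. A result on the equivalence problem for deterministic pushdown automata. *J. Comput. Syst. Sci.* 13, 1976.
17. S. Van Koevering, A. Silva, C. Zhang, T. Kappé. CF-GKAT: a complete calculus for non-local control flow. arXiv:2611.14201, 2026.
18. C. Zhang, T. Kappé, D. E. Narváez, N. Naus. CF-GKAT: efficient validation of control-flow transformations. POPL 2025. arXiv:2411.13220.
19. C. Zhang, Q. Fu, H. Ji, I. Santacruz Del Valle, A. Silva, M. Gaboardi. Outrunning big KATs: efficient decision procedures for variants of GKAT. arXiv:2601.09986, 2026.
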